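# A Logarithmic Comfort Threshold for Efficient Control of Multi-zone HVAC Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how much of the comfort promised by stochastic optimal control an efficient controller can deliver when $N$ zones share one cooling plant. The zones are linear, the plant capacity is the only actuator limit, the weather is an explicitly given Markov chain, and the comfort band must hold with probability one. Let $B^*$ be the narrowest band that a causal policy can hold. *First*, for zones of equal heat capacity, cooling the warmest zones first holds the band $(2+\ln N)B^*$, under arbitrary passive heat exchange and without using the chain. *Second*, for any fixed $\varepsilon>0$, no polynomial-time method can guarantee $(1-\varepsilon)(\ln N)B^*$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. *Third*, unlimited off-line computation does not remove this barrier: on some instances, no controller of polynomial size achieves that guarantee. This last result assumes that some two disjoint NP languages cannot be separated by circuits of quasi-polynomial size, which is true if factoring has no such circuits. Both lower bounds hold for identical rooms without thermal coupling.**

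***Index Terms*—HVAC systems, multi-zone buildings, Markov decision process (MDP), off-line computation, hardness of approximation.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $N$, $T$ | Number of zones and of stages |
| $s_t$ | Weather and occupancy state |
| $x_t$ | Zone temperatures above the lower comfort limit |
| $u_t$ | Temperature reductions supplied by the plant |
| $d(s)$, $C(s)$ | Thermal loads and plant capacity |
| $A$ | Heat exchange matrix |
| $\kappa_i$, $\kappa$ | Heat capacity of zone $i$ and of all zones together |
| $B(\pi)$, $B^*$ | Band held by policy $\pi$ and by the best causal policy |

## I. INTRODUCTION

A central cooling plant cannot always serve every zone at once. Its controller must decide which zones to keep cool and which to let drift, before the future loads are known. Stochastic optimal control does this with a model of the weather and the occupancy.

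Yang, Hu and Spanos [1] developed this approach for one room. They model the disturbances by Markov chains, impose comfort at every stage, and learn a policy table off-line so that little computation remains on-line. Their conclusion regards several rooms on one plant as an immediate extension, and names thermal coupling as the remaining difficulty.

This paper asks what such a design can guarantee for a whole building. Energy cost is minimized over the policies that keep the comfort constraint, so we study the more basic task of finding one such policy, even approximately.

### A. Literature

The related results fall into three groups.

*i) Model-based control.* Besides MDP methods [1], stochastic predictive control is widely studied for buildings [2]. For convex multistage programs, recent algorithms have complexity linear in the horizon at a fixed accuracy per stage [3], or polynomial in the horizon at a fixed state dimension [4]. These bounds concern expected cost. They do not provide efficient policies that satisfy state constraints surely when the number of zones is large.

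*ii) Model-free priority rules.* Serving thermostatic loads in order of temperature is a familiar heuristic [5]. For uncoupled zones, the problem is a cup game [6], or equivalently a buffer minimization problem. Serving the fullest buffer is within a logarithmic factor of a clairvoyant schedule, and no on-line rule does better [7]–[9]. The harmonic constant appears in [7].

Those lower bounds rest on ignorance of the future. If their load patterns are generated by a known Markov chain, the optimal causal policy suffers as well. They therefore say nothing about the ratio to that policy. The distinction can matter: in stochastic matching, efficient algorithms achieve a better ratio to the optimal causal policy than is possible against a clairvoyant [10].

*iii) Computational complexity.* Stochastic programs are hard to solve to high accuracy [11], [12], and the values of two-stage robust covering problems are hard to approximate [13]. Hardness of a value does not exclude a good policy, as priority rules never compute the value. Small near-optimal policies are ruled out, under complexity assumptions, for factored MDPs whose transitions perform Boolean computations [14]. Here the weather chain is listed explicitly and each room only adds up heat.

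### B. Our Contributions

We identify the best factor by which an efficient controller can approximate $B^*$ in the linear model of Section II.

*First*, we extend the logarithmic guarantee of the warmest-first rule to arbitrary passive thermal coupling (Theorem 1). *Second*, we prove that no polynomial-time method improves even its leading constant, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ (Theorem 2). *Third*, we prove the same for controllers obtained by unlimited off-line optimization for the given building and chain, assuming a quasi-polynomially inseparable pair of NP languages (Theorem 3).

Under these assumptions, the threshold for equal zones is $(1\pm o(1))\ln N$. It comes from sharing the plant, and thermal coupling does not raise it. To our knowledge, no lower bound of this kind relative to the optimal causal policy was known for this problem.

The proofs use two published theorems, on label cover [15] and on low-degree testing [16], [17]. They also borrow the shrinking load pattern of [7]–[9], the label-counting idea of [18], and the notion of a decodable proof [19]. The new ingredient is a way to make the rooms verify claims made by the weather. It lets an unrestricted causal policy act like a clairvoyant, while an efficient policy cannot.

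Section II formulates the problem. Section III states the rule and the theorems. Section IV develops the hard instances, and Section V concludes. The proofs are in the appendices.

## II. THE PROBLEM

### A. HVAC System

We consider $N$ zones in cooling mode. The plant can divide its output among them in any proportions. We use the air energy balance of [1], with delivered cooling as the decision variable. Walls are treated as conductances, humidity is omitted, and comfort means a temperature interval.

### B. MDP

*1) System State:* The state consists of the temperatures $x_t\in\mathbb R^N$ and the weather $s_t$. Temperatures are measured from the lower comfort limit, and $x_0=0$. The weather is a finite Markov chain that the actions do not affect.

*2) Decision Variables:* A *causal policy* chooses $u_t\in\mathbb R^N$ after observing $s_1,\dots,s_t$.

*3) System Dynamics:* With loads $d(s)\ge0$,
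$$x_t=Ax_{t-1}+d(s_t)-u_t,\qquad t=1,\dots,T.\tag{1}$$
Heat exchange is *passive*, meaning
$$A_{ij}\ge0,\qquad \sum_jA_{ij}\le1,\qquad \sum_i\kappa_iA_{ij}\le\kappa_j .\tag{2}$$
Every sampled network of conductances between the zones and to the outside satisfies (2).

*4) Constraints:* An action is *admissible* if
$$u_t\ge0,\qquad \sum_i\kappa_iu_{t,i}\le C(s_t),\qquad x_t\ge0 .\tag{3}$$

*5) Optimization Problem:* Let $B(\pi)$ be the largest $x_{t,i}$ over all zones, stages and weather paths of positive probability. The narrowest feasible comfort band is
$$B^*=\min\{B(\pi):\pi\text{ causal and admissible}\}.\tag{4}$$
This is a linear program on the scenario tree, whose size is exponential in $T$.

An instance is *plain* if $A=I$, all $\kappa_i=1$, and the capacity is constant. Its description lists the weather states, transition probabilities and loads of every stage.

### C. Controllers

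A *controller of size $S$* is a Boolean circuit with $S$ gates. It reads the instance and the weather history, and outputs an admissible rational action. Tables, finite-precision neural networks and on-line optimization are all covered, with polynomial overhead. A randomized controller that holds a band surely can be made deterministic by fixing its random bits.

## III. WARMEST-FIRST CONTROL AND ITS OPTIMALITY

Algorithm 1 lowers the highest temperatures to a common level. It uses neither the transition probabilities nor $B^*$.

> **Algorithm 1** Warmest-first control at stage $t$
>
> 1. Obtain the uncooled temperatures $\hat x=Ax_{t-1}+d(s_t)$.
> 2. Find the least $\ell\ge0$ with $\sum_i\kappa_i(\hat x_i-\ell)_+\le C(s_t)$.
> 3. Apply $u_{t,i}=(\hat x_i-\ell)_+$.

**Theorem 1.** *Assume (1)–(3) and fix a weather path. If some admissible action sequence keeps every zone in $[0,B]$ on this path, then Algorithm 1 satisfies*
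$$x_{t,i}\le\big(2+\ln(\kappa/\kappa_i)\big)B\quad\text{for all }t,i.$$
*In particular, for equal heat capacities it holds the band $(2+\ln N)B^*$.*

The proof is in Appendix A.

**Remark 1.** The capacity may be replaced by the total output of any reference schedule that holds the band $B$. Algorithm 1 then uses no more output than the reference at any stage. Its cost is therefore no higher whenever cost is nondecreasing in total output, as with a cubic central fan and time-of-use prices.

The next two theorems are the main results.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no family of controllers of size polynomial in the description length achieves*
$$B(\pi)\le(1-\varepsilon)(\ln N)\,B^*\tag{5}$$
*on all plain instances with $N$ sufficiently large.*

This covers every method whose off-line and on-line computations both take polynomial time. It leaves open that a long off-line computation, tailored to one instance, could produce a small controller. To exclude that, we use the following assumption. Quasi-polynomial in $\nu$ means $2^{(\ln\nu)^{O(1)}}$.

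**Assumption 1.** There are disjoint languages $X_0,X_1\in\mathrm{NP}$ such that no circuit family of quasi-polynomial size outputs $0$ on $X_0$ and $1$ on $X_1$.

Inseparable pairs are a standard notion in cryptography [20]. Assumption 1 holds if factoring has no quasi-polynomial circuits. To see this, let $X_b$ contain the pairs $(a,i)$ for which bit $i$ of the sorted prime factorization of $a$ equals $b$.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Under Assumption 1, there is a sequence of plain instances, with $N\to\infty$ and description length polynomial in $N$, on which the smallest controllers satisfying (5) have sizes not bounded by any polynomial, or even quasi-polynomial, in $N$. Each controller may depend arbitrarily on its instance.*

The proofs are in Appendices C and D.

**Remark 2.** Theorems 2 and 3 are worst-case statements about hard comfort constraints. The horizon and the number of weather states grow polynomially with $N$, and the offending paths can be very unlikely. We make no claim about chance constraints or an oversized plant.

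## IV. HARD INSTANCES

Both constructions repeatedly heat a shrinking set of rooms. A controller that knows which rooms leave the set next can put all the excess heat there. Otherwise heat accumulates in the rooms that remain.

The weather may choose freely which rooms leave, but must accompany its choice by a proof. Only one choice has a valid proof, and an invalid proof releases enough capacity to repair a wrong guess. An unrestricted policy can thus plan for the provable choice. An efficient one cannot work out which choice that is.

### A. Phases

Fix $M=2^m\ge8/\varepsilon$ and put $\lambda=1-1/M$. For a large integer $Z\ge M^2$, define
$$n_0=Z^M,\qquad N=Z^{M+1},\qquad k_j=\lfloor n_j/M\rfloor,\qquad n_{j+1}=n_j-k_j .$$
Let $J$ be the largest integer with $\lambda^Jn_0\ge Z$. Then $J\le M\ln N$, so $M^J$ is polynomial in $N$.

There are $n_0$ *addresses*, and $S_0$ is the set of all of them. In phase $j=0,\dots,J-1$, the active set $S_j$ has $n_j$ addresses. Its first $Mk_j$ addresses are cut into $M$ parts $P_j(o)$ of size $k_j$, indexed by *options* $o\in\{0,1\}^m$. An option $o_j$ determines
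$$S_{j+1}=S_j\setminus P_j(o_j).$$
The weather announces $o_j$ at the start of phase $j+1$, if there is one.

**Lemma 1.** *Let each address have a nonnegative temperature. Suppose that in every phase $j$:*

*(i) the total temperature of $S_j$ rises by at least $\lambda k_j$;*

*(ii) at the end of the phase, $P_j(o_j)$ has the smallest total among the $M$ parts.*

*Then some address reaches temperature at least $\Gamma=(1-6/M)\ln N-1$.*

For large $N$,
$$(1+1/M)(1-\varepsilon)\ln N<\Gamma\le\ln N.\tag{6}$$
Hence a controller satisfying (5) on an instance with $B^*\le1+1/M$ keeps every room below $\Gamma$.

We specify a chain by listing the choices open to the weather, which picks uniformly among them. Its state records the stage, the announced options and the current choice. Short paths are padded with idle stages, and unused rooms receive no load.

Each stage is assigned a *nominal capacity*. To make the actual capacity a constant $C$, one extra room receives the load $C$ minus the nominal capacity. A policy that cools this room exactly is left with the nominal capacity. A policy that keeps it below $\ln N$ gains at most $\ln N$ of additional cooling over any time interval.

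### B. Audits

A *test system* has a finite set $\mathcal T$ of tests, each reading $R$ distinct *cells*. Each cell has at most $V$ possible *labels*. A *view* of a test assigns labels to its cells, and every test has a nonempty set of *allowed* views. Let $\deg(c)$ be the number of tests that read cell $c$.

Given an integer $H\ge1$ and a rational $q\ge H$, put $g=\lceil q/H\rceil$. The *audit* of the system uses a group of $g\deg(c)$ fresh rooms for each cell $c$ and each of its labels. It needs at most $2VR|\mathcal T|q/H$ rooms.

The audit has one stage per test. The weather picks an allowed view, and each of the $R$ corresponding groups receives heat $q$, spread evenly. The nominal capacity is $Rq$. A label of a cell is *heavy* if its group receives more than one unit of heat per room over the whole audit.

**Lemma 2.**

*(i) Each cell has at most $H$ heavy labels. The causal rule that cools audit rooms only as needed to keep them at most $1$ respects the nominal capacity. It leaves at least $q$ unused at every stage whose view contains a label that is not heavy.*

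*(ii) Suppose all views come from one labeling of the cells. During the audit, a policy that keeps the audit rooms below $\ln N$ must spend on them all but at most $2R|\mathcal T|q(\ln N)/H$ of the total nominal capacity.*

### C. Unpredictability

Let $X_0,X_1$ be disjoint sets of $\nu$-bit strings. For $y\in X_b$, put $\beta(y)=b$ and fix an auxiliary string $\omega(y)$ that includes $\beta(y)$.

**Lemma 3.** *Let $f_1,\dots,f_r$ be circuits of size at most $S$, where $f_k$ reads $y_1,\dots,y_r$ and $\omega(y_1),\dots,\omega(y_{k-1})$. Suppose no tuple in $(X_0\cup X_1)^r$ has $f_k=\beta(y_k)$ for all $k$. Then $\beta$ is computed on $X_0\cup X_1$ by a circuit of size polynomial in $\nu$, $S$ and $2^r$.*

Its proof combines the next-bit argument [21] with the minimax argument for hard-core distributions [22]. Lemmas 1–3 are proved in Appendix B. We apply Lemma 3 with $r=mJ$, so that $2^r=M^J$. The strings are divided into $J$ consecutive groups of $m$, one group per phase.

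### D. The Two Cases

*Case I (Theorem 2).* The provable options are determined by formulas written into the chain. Each announcement is followed by audits of the corresponding formulas.

*Case II (Theorem 3).* Fixed formulas could be solved off-line, so the weather must choose the puzzle during operation. The chain has too few states to remember it. We therefore let an encoding of the puzzle determine which rooms are heated. If the weather later switches puzzles, almost all of the new heat lands in cold rooms.

## V. CONCLUSION

For $N$ equal linear zones on one plant, the warmest-first rule approximates the optimal hard comfort band within a factor $2+\ln N$. Under the stated complexity assumptions, its leading constant cannot be improved by efficient use of an exact weather model, or by off-line optimization of a small controller. The lower bounds need no thermal coupling, and the upper bound tolerates any passive coupling.

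The upper bound does not cover damper limits on individual zones, unactuated wall masses or humidity. The thresholds for those models, and for oversized plants, are not determined here.

## APPENDIX A: PROOF OF THEOREM 1

Scale so that $B=1$. The case $B=0$ follows by letting $B\downarrow0$. Let $(x^*,u^*)$ be the reference trajectory and $e_t=x_t-x_t^*$. Then $e_0=0$ and $e_t=Ae_{t-1}+u_t^*-u_t$. Define
$$G_t(\theta)=\sum_i\kappa_i(e_{t,i}-\theta)_+ .$$
We prove by induction on $t$ that
$$G_t(\theta)\le\kappa\exp(-\theta)\qquad\text{for all }\theta\ge0.\tag{7}$$
This is clear for $t=0$. Let $\ell$ be the level chosen at stage $t$.

*Levels $0\le\theta\le\ell-1$.* Here $\ell>0$, so Algorithm 1 uses the full capacity. Every zone it cools ends at $\ell$ and belongs to $U=\{i:e_{t,i}\ge\theta\}$. Thus $\sum_{i\in U}\kappa_i(u^*_{t,i}-u_{t,i})\le0$. By (2) and $\theta\ge0$,
$$G_t(\theta)\le\sum_{i\in U}\kappa_i\big((Ae_{t-1})_i-\theta\big)\le\sum_{i,j}\kappa_iA_{ij}(e_{t-1,j}-\theta)_+\le G_{t-1}(\theta).$$

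*Higher levels.* Put $\theta_0=(\ell-1)_+$. All zones satisfy $e_{t,i}\le\ell\le\theta_0+1$. Inequality (7) holds at $\theta_0$, by the first case if $\ell\ge1$, and because $G_t(0)\le\kappa$ otherwise. For $a\le1$ and $h\ge0$,
$$(a-h)_+\le(1-h)_+\,a_+\le\exp(-h)\,a_+ .$$
Hence $G_t(\theta_0+h)\le\exp(-h)G_t(\theta_0)$, which completes the induction.

Taking $\theta=\ln(\kappa/\kappa_i)$ in (7) gives $e_{t,i}\le\theta+1$. Since $x^*_{t,i}\le1$, we obtain $x_{t,i}\le\theta+2$. ∎

## APPENDIX B: PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* From $\lambda n_j\le n_{j+1}\le\lambda n_j+1$ we get $\lambda^jn_0\le n_j\le\lambda^jn_0+M$. Since $\lambda^jn_0\ge M^2$ for $j\le J$,
$$k_j\ge\lambda^{j+1}n_0/M,\qquad n_J\le\lambda^{J-1}n_0 .$$
Let $\Theta_j$ be the total temperature of $S_j$ after $j$ phases. The coolest part holds at most a fraction $1/M$ of the total, so
$$\Theta_{j+1}\ge\lambda(\Theta_j+\lambda k_j).$$
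Dividing by $\lambda^{j+1}$ and summing gives $\Theta_J\ge J\lambda^{J+2}n_0/M$. The mean temperature of $S_J$ is therefore at least $\lambda^3J/M$.

By the maximality of $J$ and $\ln(1/\lambda)\le1/(M-1)$,
$$J+1>(M-1)\ln(n_0/Z)\ge(M-1)(1-2/M)\ln N .$$
So the mean is at least $\lambda^4(1-2/M)\ln N-1\ge\Gamma$. ∎

*Proof of Lemma 2.* Each reading of cell $c$ adds $q/(g\deg(c))$ per room to one of its groups. The increments sum to $q/g\le H$ over the audit, so at most $H$ labels are heavy. At each stage the rule spends at most $q$ on each of the $R$ loaded groups. It never cools a group whose label is not heavy. This proves (i).

In (ii), only $g\sum_c\deg(c)=gR|\mathcal T|\le2R|\mathcal T|q/H$ rooms receive heat, and each retains at most $\ln N$. The total audit load equals the total nominal capacity, and the claim follows. ∎

*Proof of Lemma 3.* Assume $X_0\cup X_1$ is nonempty, and draw the $y_k$ independently from any distribution on it. Let $p_k$ be the probability that $f_1,\dots,f_k$ are all correct. Then $p_0=1$ and $p_r=0$, so
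$$\sum_{k=1}^r2^{k-1}(p_{k-1}-2p_k)=1 .$$
Some $k$ therefore has $p_{k-1}-2p_k\ge2^{-r}$.

Predict $\beta(y_k)$ by $1-f_k$ when $f_1,\dots,f_{k-1}$ are all correct, and by a fair coin otherwise. The success probability is
$$\tfrac12+\tfrac12(p_{k-1}-2p_k)\ge\tfrac12+2^{-r-1}.$$
This predictor does not use $\omega(y_k)$. By averaging, we can fix the coin, the other inputs and their auxiliary strings. The result is a circuit in $y_k$ alone, of size $O(rS)$, with at least the same success probability.

The distribution was arbitrary. By the minimax theorem, some distribution on such circuits has this success probability on every input. By Hoeffding's inequality, the majority of $2\nu4^r$ independent samples errs on a given input with probability at most $\exp(-\nu)<2^{-\nu}$. Some choice of samples is thus correct on all inputs. ∎

## APPENDIX C: PROOF OF THEOREM 2

A *label cover* instance is a bipartite graph with a set of allowed label pairs on each edge.

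**Fact 1** (Dinur and Steurer [15]). *There is a polynomial-time map from 3-CNF formulas of length $\nu$ to label cover instances with the following properties. If the formula is satisfiable, some labeling of the vertices satisfies every edge. Otherwise no labeling satisfies more than a fraction $(\ln\nu)^{-5}$ of the edges.*

We regard edges as tests and vertices as cells, so $R=2$. Choose an integer $c$ such that the edge set $E$ and the label set have at most $\nu^c$ elements. Set $H=\lceil\ln^2\nu\rceil$ and $Z=\nu^{c+1}$, and take $\nu$ large.

Following [23], let $X_b$ consist of the pairs $(\varphi^0,\varphi^1)$ of formulas of length $\nu$ in which only $\varphi^b$ is satisfiable. Let $\omega$ contain $b$ and a satisfying labeling for $\varphi^b$. Fix a tuple of $r=mJ$ pairs from $X_0\cup X_1$. The bits $\beta$ of group $j$ form the *true option* $o_j^*$.

*1) The instance.* Each address is one room. Phase $j$ has two segments.

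- If $j\ge1$, consider each pair in group $j-1$, with $b$ the corresponding bit of the announced option $o_{j-1}$. Audit the label cover instance of $\varphi^b$ with $q=2k_{j-1}/|E|$.
- Then add one unit of heat to every room of $S_j$, in one stage of nominal capacity $n_{j+1}$.

If an edge has no allowed pair, the formula is unsatisfiable. In that case its audit is replaced by a load-free stage of nominal capacity $k_{j-1}$.

We have $q\ge\nu/M\ge H$. As $\sum_jk_j\le n_0$, at most $1+n_0+8m\nu^cn_0\le N$ rooms are used. The chain has polynomially many states, and it is computed from the tuple in polynomial time.

*2) The bound $B^*\le1$.* Treat the audit rooms as in Lemma 2(i). At the loading stage of phase $j$, remove the new heat from all of $S_j$ except $P_j(o_j^*)$. This uses capacity $n_{j+1}$. During the audits that follow, spend the unused capacity on $P_j(o_j^*)$.

It suffices to show by induction that the active rooms are at zero before each loading stage. If $o_j=o_j^*$, the warm part has left the active set.

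Otherwise an unsatisfiable formula is audited. Label each vertex independently by a uniformly chosen heavy label, if it has one. An edge whose view has two heavy labels is then satisfied with probability at least $H^{-2}$. By Fact 1, such edges form a fraction at most $H^2(\ln\nu)^{-5}\le1/2$. The unused capacity is therefore at least $q|E|/2=k_j$, which returns $P_j(o_j^*)$ to zero.

*3) Efficient controllers.* Suppose a polynomial-size controller satisfies (5). By (6), it keeps every room below $\Gamma$.

Consider the *truthful path*, which announces the true options and takes all views from the labelings in $\omega$. In phase $j$, the set $S_j$ receives heat $n_j$. By Lemma 2(ii), the cooling it receives is at most
$$n_{j+1}+8m\,k_{j-1}\frac{\ln N}{H}+\ln N ,$$
where the middle term is absent for $j=0$. Since $k_{j-1}\le3k_j$ and $\ln N=O(\ln\nu)$, this is at most $n_{j+1}+k_j/M$. So condition (i) of Lemma 1 holds.

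For each group $j$, define $m$ circuits as follows. They construct the instance, simulate the controller on the truthful path to the end of phase $j$, and output the bits of the index of the coolest part. Ties are broken lexicographically. These circuits have polynomial size and need $\omega$ only for earlier groups.

If all their outputs were correct for some tuple, condition (ii) would hold as well, and some room would reach $\Gamma$. So no such tuple exists. Lemma 3 now gives polynomial-size circuits that separate $X_0$ from $X_1$.

These circuits decide satisfiability. Given a formula, apply the separator to its two restrictions on the first variable, padded to length $\nu$. Keep the indicated restriction and repeat. A satisfiable formula stays satisfiable, since either answer is acceptable when both restrictions are satisfiable. Checking the final assignment decides the formula. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

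## APPENDIX D: PROOF OF THEOREM 3

We use the following weak form of the plane-versus-point theorem. Degrees are total degrees.

**Fact 2** (Raz and Safra [16]; see also [17]). *There is an absolute constant $c$ with the following property. Let $v\ge3$, $\Delta\ge1$ and $0<\delta\le1/2$, and let $\mathbb F$ be a prime field with $|\mathbb F|\ge(v\Delta/\delta)^c$. Let $h$ assign a field element to every point of $\mathbb F^v$, and let $\Pi$ assign a polynomial of degree at most $\Delta$ to every affine plane. Then there is a list of at most $(v\Delta/\delta)^c$ polynomials of degree at most $v\Delta$ such that, for a uniform plane $p$ and a uniform point $z\in p$,*
$$\Pr\big[\Pi(p)(z)=h(z)\text{ and no listed polynomial equals }h(z)\text{ at }z\big]\le\delta .$$

Let $X_0,X_1$ be as in Assumption 1. We build one instance for each large input length $\nu$. All asymptotic statements are for $\nu\to\infty$ with $M$ fixed.

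Consider a tuple $y=(y_1,\dots,y_r)$ of $\nu$-bit strings. It *supports* option $o$ in phase $j$ if each member of group $j$ lies in $X_b$, where $b$ is the corresponding bit of $o$. By disjointness, $y$ supports at most one option in each phase.

*1) Arithmetization.* Fix announced options $\mathbf o=(o_0,\dots,o_{j-1})$. By the Cook–Levin theorem, there is a polynomial-size 3-CNF in $y$ and auxiliary variables that can be satisfied exactly when $y$ supports these options.

Arrange it in four blocks of variables. Block 0 is $y$, and blocks 1–3 are copies of all the variables. The $k$th literal of each clause reads block $k$, and two-literal clauses force the copies to agree with each other and with $y$. If a clause misses a block, replace it by two clauses containing opposite literals of a variable of that block. Every clause now has one literal from each block.

Index each block by $\{0,1\}^\mu$, where $\mu=\Theta(\ln\nu)$ suffices for all $r\le\nu$. Put $v=4\mu+4$. A clause is a point
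$$z=(\xi_0,\xi_1,\xi_2,\xi_3,b_0,b_1,b_2,b_3)\in\{0,1\}^v.$$
It is satisfied if, for some $k$, variable $\xi_k$ of block $k$ equals $b_k$.

Take a prime field with $2^{\mu^2}\le|\mathbb F|\le2^{\mu^2+1}$. Let $\Phi_{\mathbf o}$ be the multilinear extension of the indicator of the clauses. As in [24], consider the identity
$$\Phi_{\mathbf o}(z)\prod_{k=0}^3\big(W_k(\xi_k)-b_k\big)=\sum_{i=1}^vz_i(z_i-1)\,Q_i(z).\tag{8}$$

Given a satisfying assignment, let $W_k$ be the multilinear extension of block $k$, padded with zeros. The left side of (8) vanishes on $\{0,1\}^v$. Successive division by the $z_i(z_i-1)$ leaves a multilinear remainder that vanishes there and is thus zero. This gives polynomials $Q_i$ of degree at most $\Delta=2v$ satisfying (8). Here $W_0$ depends only on $y$.

Conversely, suppose any polynomials satisfy (8). Round their values on the cube by sending $1$ to $1$ and everything else to $0$. Every clause is then satisfied. So the tuple $y(W_0)$, read from the rounded values of $W_0$, supports $\mathbf o$.

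*2) The test system.* Each of the $v+4$ polynomials in (8) has a cell for every point and every plane of its domain. Point labels are field elements. Plane labels are polynomials of degree at most $\Delta$.

A test $\tau\in\mathcal T$ consists of a point $z\in\mathbb F^v$ and, for each polynomial, a plane through its evaluation point in (8). It reads these points and planes, so $R=2(v+4)$. A view is allowed if each plane label agrees with its point label and the point labels satisfy (8) at $z$. Allowed views exist: give $W_0$ the value $b_0$ and every $Q_i$ the value $0$, and use constant plane labels. The point label for $W_0$ is the *symbol* of the view.

Both $|\mathcal T|$ and $V$ are $2^{O(\mu^4)}$, and each test has $2^{O(\mu^5)}$ views. Set
$$Z=2^{\mu^6},\qquad H=\mu^8,\qquad D=v\Delta .$$
Then $\ln N$ and $J$ are $O(\mu^6)$. In particular $r=mJ\le\nu$, as required above.

**Lemma 4.** *Give each cell a list of at most $H$ labels. There is a set $\mathcal L$ of at most $\Lambda=\mu^{O(1)}$ polynomials on $\mathbb F^\mu$ of degree at most $D$ such that:*

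*(i) $y(W)$ supports $\mathbf o$ for every $W\in\mathcal L$;*

*(ii) outside an $o(1)$ fraction of exceptional tests, every allowed view made of listed labels has symbol $W(\xi_0)$ for some $W\in\mathcal L$.*

*The bounds are uniform in $\mathbf o$ and in the lists.*

*Proof.* For each of the $v+4$ polynomials, arrange the listed labels into $H$ point tables and $H$ plane tables, filling gaps arbitrarily. Apply Fact 2 to all $H^2$ pairs of tables with $\delta=1/(\mu RH^2)$. Its hypothesis holds because $(v\Delta/\delta)^c=\mu^{O(1)}$. We obtain at most $\Lambda=H^2(v\Delta/\delta)^c$ candidates for each polynomial.

A uniform test induces a uniform plane and point for each polynomial. So outside a fraction $(v+4)H^2\delta\le1/\mu$ of tests, every point label in an allowed view of listed labels is the value of a candidate.

There are at most $\Lambda^{v+4}=2^{O(\mu\ln\mu)}$ combinations of candidates. By the Schwartz–Zippel lemma, a combination that does not satisfy (8) identically satisfies it on at most a fraction $5D/|\mathbb F|$ of points. Since $|\mathbb F|\ge2^{\mu^2}$, these points together form an $o(1)$ fraction. Let $\mathcal L$ consist of the candidates $W_0$ that occur in a combination satisfying (8) identically. Then (ii) holds, and (i) follows from Step 1. ∎

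*3) The instance.* The *main rooms* are the triples $(\tau,\gamma,a)$ of a test, a symbol and an address. Phase $j$ has $M$ *rounds*, each with two segments.

- Audit the test system of the announced options, with fresh audit rooms and $q=k_j/M$. If the view at test $\tau$ has symbol $\gamma$, the same stage also adds heat $1/M$ to every room $(\tau,\gamma,a)$ with $a\in S_j$. The nominal capacity stays $Rq$.
- Then run one load-free *cooling stage* with nominal capacity
$$\frac{|\mathcal T|}{M}\Big(n_{j+1}+\frac{k_j}{2M}\Big).\tag{9}$$

Here $q\ge H$, and at most $1+(|\mathbb F|+2VR)|\mathcal T|n_0\le N$ rooms are used. The description length is polynomial in $N$. The instance depends on $\nu$ but on no tuple $y$.

*4) The bound $B^*\le1+1/M$.* Treat the audit rooms as in Lemma 2(i).

The symbols of a round form a word $\sigma:\mathcal T\to\mathbb F$, which is known at the cooling stage. Put $\alpha=1/(\mu MJ\Lambda)$. Call a polynomial $W$ of degree at most $D$ *close* to $\sigma$ if $W(\xi_0(\tau))=\sigma(\tau)$ for at least a fraction $\alpha$ of the tests.

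Two distinct such polynomials agree on at most a fraction $D/|\mathbb F|$ of tests. Hence fewer than $L=\lceil2/\alpha\rceil$ polynomials are close. Otherwise their agreement sets would cover a fraction at least $L\alpha-L^2D/|\mathbb F|>1$. Call a test *ambiguous* for $\sigma$ if two close polynomials agree at it. Ambiguous tests form a fraction at most $L^2D/|\mathbb F|$.

The policy makes a *guess* for each test $\tau$ of the round. Suppose exactly one close polynomial $W$ matches $\sigma(\tau)$, and $y(W)$ supports an option in phase $j$. Then the guess is that option. Otherwise it is arbitrary.

Call a stage a *conflict* if one of the main rooms it loads still holds heat from an earlier phase. This is known when the stage occurs. The policy acts as follows.

- At a conflict, it removes all the new heat in the main rooms. It first uses the unused capacity of that stage, and finishes at the cooling stage.
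- Otherwise, it removes the new heat at the cooling stage, except at the addresses of the guessed part.

A main room thus retains heat from at most one phase, which totals at most $M\cdot(1/M)=1$. Within a round it holds at most $1/M$ more. It remains to check the capacity (9).

Call a conflict *bad* if all labels in its view are heavy. A bad conflict requires at most $n_j/M$ at the cooling stage. By Lemma 2(i), every other stage requires at most $n_j/M-q=n_{j+1}/M$. So (9) suffices if the bad conflicts form a fraction at most $1/(2M)$ of the tests.

Apply Lemma 4 to the heavy labels of the round, and take a bad conflict at a test $\tau$ that is not exceptional. Its symbol is $W(\xi_0(\tau))$ for some $W\in\mathcal L$. The old heat was left in a round of some phase $j'<j$, whose word $\sigma'$ had the same symbol at $\tau$. The guess made then was not $o_{j'}$, because the addresses of $P_{j'}(o_{j'})$ are no longer active.

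However, $y(W)$ supports $o_{j'}$, and no other option, in phase $j'$. If $W$ were close to $\sigma'$ and $\tau$ were not ambiguous for $\sigma'$, the guess would have been $o_{j'}$. So either $\tau$ is ambiguous for $\sigma'$, or $\sigma'$ agrees at $\tau$ with a member of $\mathcal L$ that is not close to it.

There are at most $MJ$ earlier rounds. The fraction of bad conflicts is therefore at most
$$o(1)+MJ\Big(\Lambda\alpha+\frac{L^2D}{|\mathbb F|}\Big)=o(1).$$
This holds uniformly over the weather paths, so the policy is admissible for large $\nu$.

*5) Small controllers.* Suppose a controller of size $S$ satisfies (5) on this instance. By (6), it keeps every room below $\Gamma$.

Take any tuple $y$ of $r$ strings of length $\nu$ from $X_0\cup X_1$. Let $\omega(y_k)$ contain $\beta(y_k)$ and an NP witness. The *truthful path* announces the options that $y$ supports. Its views are the values and restrictions of the polynomials built from the witnesses in Step 1. Phase $j$ of this path needs witnesses only for the groups before $j$.

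Since $W_0$ depends only on $y$, every round has the same word $\sigma$. Define the temperature of address $a$ as the mean over $\tau$ of the temperatures of the rooms $(\tau,\sigma(\tau),a)$. In these units, $S_j$ receives heat $n_j$ in phase $j$. By (9) and Lemma 2(ii), the cooling it receives is at most
$$n_{j+1}+\frac{k_j}{2M}+\frac{2R\ln N}{H}\,k_j+\ln N .$$
As $R\ln N/H=O(1/\mu)$, this is at most $n_{j+1}+k_j/M$. Condition (i) of Lemma 1 follows.

Define the circuits of group $j$ to simulate the controller on the truthful path to the end of phase $j$, and to output the index of the coolest part. The polynomials and views can be computed in time polynomial in $N$, so these circuits have size polynomial in $N$ and $S$. They cannot all be correct on any tuple, since Lemma 1 would then give a room at temperature at least $\Gamma$.

By Lemma 3, the length-$\nu$ strings of $X_0$ and $X_1$ are separated by a circuit of size polynomial in $N$ and $S$. Finally, $\ln N=O(\ln^6\nu)$. If $S$ were quasi-polynomial in $N$ along the sequence, these separators would be quasi-polynomial in $\nu$. This contradicts Assumption 1. ∎
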